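# An inexact accelerated method with weight-independent total complexity for convex SDP over correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex function over the $n\times n$ correlation matrices, assuming that its gradient and curvature are bounded entrywise by a nonnegative weight matrix. The permitted error is $\varepsilon$ times the total weight. This covers the $H$-weighted nearest correlation matrix problem with data in $[-1,1]$, to error $\varepsilon\|H\|^2$, and the MaxCut relaxation, to relative error $\varepsilon$. We show that an augmented Lagrangian method with a fixed penalty converges linearly, at a global rate independent of the dimension and the weights. Two bounds on the total work in real arithmetic follow. A deterministic inexact accelerated proximal gradient (APG) method needs $O(\sqrt{\log n/\varepsilon})$ iterations, each costing one gradient and $\widetilde O(n^3)$ operations, inner iterations included. A randomized method reaches the same error in expectation with $\widetilde O(1/\varepsilon)$ gradients and $\widetilde O(m/\varepsilon^{3/2})$ operations, where $m$ is $n$ plus the number of nonzero weights. Both outputs are exactly feasible. For MaxCut, the best earlier nearly linear bound known to us is $\widetilde O(m/\varepsilon^{7/2})$.

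**Keywords:** Inexact accelerated proximal gradient method, Augmented Lagrangian method, Nearest correlation matrix, MaxCut relaxation, Total complexity

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n\ge2$, with the trace inner product and the Frobenius norm $\|\cdot\|$. Let $\mathbf 1$ be the all-ones vector. We study the problem

$$(P)\qquad f_*=\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathcal S^n:\operatorname{diag}(x)=\mathbf 1,\ x\succeq0\}.$$

Throughout, $f$ is convex and differentiable on $\mathcal S^n$. We are given a nonzero $w\in\mathcal S^n$ with nonnegative entries such that, for all $x,y\in\mathcal S^n$,

$$|\nabla f(x)_{ij}|\le w_{ij},\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_w^2, \tag{1}$$

where $\|a\|_w^2=\sum_{ij}w_{ij}a_{ij}^2$. Put $|w|=\sum_{ij}w_{ij}$, and let $m$ be $n$ plus the number of nonzero entries of $w$. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a matrix $x\in\Omega$ with $f(x)-f_*\le\varepsilon|w|$. We write $\ell=\ln(2n/\varepsilon)$.

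The main example is the $H$-weighted nearest correlation matrix problem of Higham [9],

$$\min\{\tfrac12\|H\circ(x-u)\|^2:x\in\Omega\}, \tag{2}$$

where $H,u\in\mathcal S^n$ and $\circ$ is the entrywise product. The weights may vanish or differ by many orders of magnitude. A second example is a linear objective, as in the MaxCut relaxation [7].

Several methods have been developed for (2).

- Toh's interior-point method [21] works with linear systems of order about $n^2$.
- Qi and Sun [18] use an augmented Lagrangian method whose rate analysis is local. Tang and Toh [20] report recent computations with a preconditioned augmented Lagrangian method.
- Jiang, Sun and Toh [11] designed an inexact APG method for badly conditioned weights. Each iteration approximately projects onto $\Omega$ in a Kronecker product metric. They obtain an $O(1/k^2)$ error, provided that the projections become accurate quickly enough. In particular, $k^2$ times the constraint residual must be summable.

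The analysis in [11] does not bound the cost of the projections. Moreover, its constant can exceed $\|H\|^2$ by a factor of order $n$ (see section 5.1). Li and Wang [14] bound the total work of an inexact APG method by $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$, under a quadratic growth assumption and with constants depending on it. For general affine constraints accessed only through matrix-vector products, the rate $1/k$ cannot be improved [16].

For linear objectives, Arora and Kale [2] introduced nearly linear time algorithms. Lee and Padmanabhan [13] obtain an $\varepsilon$-solution in time $\widetilde O(m/\varepsilon^{7/2})$. Jambulapati and Tian [10] solve the associated box-spectraplex games with $\widetilde O(1/\varepsilon)$ matrix exponentials.

This paper bounds the total work for $(P)$ under assumption (1) alone.

- A deterministic inexact APG method finds an $\varepsilon$-solution in $O(\sqrt{\ln n/\varepsilon})$ iterations. Each costs one gradient and $O(n^3\ell^4)$ operations (Theorem 3.1). Its subproblems control the diagonal only up to a constant factor, and this tolerance is never tightened.
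- A randomized method finds a correlation matrix of rank $O(1/\varepsilon)$, in factored form, with expected error at most $\varepsilon|w|$. It uses $O(\ell/\varepsilon)$ gradients and $O(m\ell^3/\varepsilon^{3/2})$ operations (Theorem 4.1).

All implied constants are absolute. Both results rest on two global inequalities. First, a feasible point with error $\varepsilon$ determines the optimal multiplier to within $O(\sqrt\varepsilon)$. Second, rescaling to unit diagonal removes an infeasibility of order $\sqrt\varepsilon$ at a cost of order $\varepsilon$ in the Lagrangian. Together they show that a bounded penalty parameter suffices at every accuracy.

Several ingredients are known. The multiplier formula is used in low-rank methods [12], and the rescaling appears in [5]. Our first inequality is a global, quantitative form of the constraint nondegeneracy exploited in [17]. The APG scheme has the form given in [3], and its inner solver resembles greedy matrix scaling [1]. Gaussian sketches of matrix exponentials, with separate treatment of long rows, go back to [2]. Conditional gradient averaging for SDP is due to [8], and is combined with a growing penalty in [22]. For linear objectives, rank $O(1/\varepsilon)$ was already known to suffice; see [15].

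We count exact real operations, with elementary functions and random sampling at unit cost, and we charge $O(n^3)$ for an eigendecomposition. The constants are not optimized and no numerical claims are made. Since the bounds are polynomial in $1/\varepsilon$, they do not replace interior-point bounds at very high accuracy.

Section 2 treats the outer method. Sections 3 and 4 give the two solvers for its subproblem. Section 5 specializes the results to the two examples.

## 2 An augmented Lagrangian method with a fixed penalty

Dividing $f$ and $w$ by $2|w|$, we assume in all proofs that $|w|=1/2$. Put $d_i=\sum_jw_{ij}+1/(2n)$ and $D=\operatorname{Diag}(d)$. Then

$$\sum_jw_{ij}\le d_i,\qquad d_i\ge\frac1{2n},\qquad\sum_id_i=1. \tag{3}$$

By diagonal dominance, $-D\preceq\nabla f(x)\preceq D$ for all $x$. For $x\in\Omega$, define the multiplier estimate

$$p_i(x)=-\frac{(\nabla f(x)x)_{ii}}{d_i}\in[-1,1]. \tag{4}$$

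Fix a solution $x_*$ of $(P)$. The identity matrix is strictly feasible, so there is $p^*\in\mathbb R^n$ with

$$z_*:=\nabla f(x_*)+D\operatorname{Diag}(p^*)\succeq0,\qquad z_*x_*=0. \tag{5}$$

The diagonal of the last equation gives $p^*=p(x_*)$. Hence $0\preceq z_*\preceq2D$.

Let $\beta(y)=f(y)-f_*-\langle\nabla f(x_*),y-x_*\rangle\ge0$. This function obeys the quadratic upper bound in (1). Minimizing that bound, and using $\beta\ge0$, gives

$$\sum_{w_{ij}>0}\frac{\nabla\beta(y)_{ij}^2}{w_{ij}}\le2\beta(y). \tag{6}$$

We measure errors by the Lagrangian gap

$$\Delta(y):=f(y)-f_*+\sum_id_ip_i^*(y_{ii}-1)=\beta(y)+\langle z_*,y\rangle. \tag{7}$$

It is nonnegative for $y\succeq0$, and it equals $f(y)-f_*$ on $\Omega$.

Let $h(r)=r^2/2$ for $|r|\le1$ and $h(r)=|r|-1/2$ otherwise. For $x\in\Omega$, set

$$\pi(y)=\sum_id_ih(y_{ii}-1),\qquad F_x(y)=f(y)+\sum_id_ip_i(x)(y_{ii}-1)+40\pi(y). \tag{8}$$

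If $y=VV^T$, let $\widehat V$ be obtained by scaling each row of $V$ to unit length, with a zero row replaced by any unit vector. Put $\widehat y=\widehat V\widehat V^T\in\Omega$.

> **Algorithm 1.** Set $x^0=I$. For $j=1,2,\ldots$, put $\delta_j=2^{-j-2}$ and do the following.
>
> **Step 1.** Find $y\succeq0$ such that
> $$F_{x^{j-1}}(y)\le f_*+\delta_j. \tag{9}$$
>
> **Step 2.** Set $x^j=\widehat y$.

The value $f_*$ need not be known. Our solvers guarantee (9), surely or in expectation, after a prescribed number of iterations.

**Lemma 2.1.** *For every $x\in\Omega$, we have $\sum_id_i(p_i(x)-p_i^*)^2\le4\Delta(x)$.*

*Proof.* Put $g=\nabla\beta(x)$. By (4) and (5),

$$d_i(p_i^*-p_i(x))=(z_*x)_{ii}+(gx)_{ii}.$$

Write $x=VV^T$. The rows of $V$ have unit length, and $z_*D^{-1}z_*\preceq2z_*$. Therefore

$$\sum_i\frac{(z_*x)_{ii}^2}{d_i}\le\|D^{-1/2}z_*V\|^2\le2\langle z_*,x\rangle.$$

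Since $|x_{ij}|\le1$, the Cauchy–Schwarz inequality, (3) and (6) give

$$\sum_i\frac{(gx)_{ii}^2}{d_i}\le\sum_{w_{ij}>0}\frac{g_{ij}^2}{w_{ij}}\le2\beta(x).$$

Now use $(a+b)^2\le2a^2+2b^2$ and (7). $\square$

**Lemma 2.2.** *For every $y=VV^T$, we have $\Delta(\widehat y)\le2\Delta(y)+44\pi(y)$.*

*Proof.* Put $a_i=\sqrt{y_{ii}}$ and $\sigma=\sum_id_i(a_i-1)^2$. With $r=a_i^2-1$, we have $(a_i-1)^2\le\min\{r^2,|r|\}\le2h(r)$. Thus $\sigma\le2\pi(y)$.

From $z_*\preceq2D$ we obtain

$$\langle z_*,\widehat y\rangle\le2\|z_*^{1/2}V\|^2+2\|z_*^{1/2}(\widehat V-V)\|^2\le2\langle z_*,y\rangle+4\sigma.$$

Next, let $c_{ij}=\max\{|a_i-1|,|a_j-1|\}$, so that $\sum_{ij}w_{ij}c_{ij}^2\le2\sigma$. Since $y_{ij}=a_ia_j\widehat y_{ij}$,

$$|\widehat y_{ij}-y_{ij}|\le2c_{ij}+c_{ij}^2.$$

Split $\widehat y-y=s+s'$, where $s$ holds the entries with $c_{ij}\le1$ and $s'$ holds the others. Then $s_{ij}^2\le9c_{ij}^2$ and $|s'_{ij}|\le3c_{ij}^2$.

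By (1) and (6), $\beta(y+s)\le2\beta(y)+\|s\|_w^2$. Also $|\nabla\beta_{ij}|\le2w_{ij}$ everywhere. As $s$ and $s'$ have disjoint supports,

$$\beta(\widehat y)\le2\beta(y)+\|s\|_w^2+2\sum_{ij}w_{ij}|s'_{ij}|\le2\beta(y)+18\sigma.$$

Adding the two estimates gives $\Delta(\widehat y)\le2\Delta(y)+22\sigma$. $\square$

**Theorem 2.1.** *Under (1), for every $x\in\Omega$ and every $y=VV^T$,*

$$0\le f(\widehat y)-f_*\le\tfrac14\big(f(x)-f_*\big)+2\big(F_x(y)-f_*\big). \tag{10}$$

*With the normalization $|w|=1/2$, Algorithm 1 therefore satisfies $f(x^j)-f_*\le2^{-j}$. If (9) holds only in conditional expectation, then $\mathbb Ef(x^j)-f_*\le2^{-j}$.*

*Proof.* Fenchel's inequality gives $|qr|\le16h(r)+q^2/32$ whenever $|q|\le16$. Apply it with $q=p_i(x)-p_i^*$ and $r=y_{ii}-1$. By Lemmas 2.1 and 2.2,

$$F_x(y)-f_*\ge\Delta(y)+24\pi(y)-\tfrac18\Delta(x)\ge\tfrac12\Delta(\widehat y)-\tfrac18\Delta(x).$$

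This is (10). The remaining claims follow by induction, because $\Delta(I)\le|w|\le1$ and $2^{-(j-1)}/4+2\delta_j=2^{-j}$. $\square$

## 3 Analysis of an inexact APG method for (9)

Fix a stage $j$, and put $G=F_{x^{j-1}}/42$ and $\omega=(w+41D)/42$. Then $G$ is convex and

$$G\text{ satisfies (1) with }\omega\text{ in place of }w,\qquad\sum_l\omega_{il}\le d_i,\qquad G(x_*)=f_*/42. \tag{11}$$

For $A\in\mathcal S^n$, define

$$\Phi(A)=\tfrac1n\operatorname{tr}\mathrm e^A,\qquad Z(A)=\tfrac1nD^{-1/2}\mathrm e^AD^{-1/2},\qquad\Psi(A)=\Phi(A)-\langle A,D^{1/2}x_*D^{1/2}\rangle.$$

The function $\Phi$ is convex, its gradient is $D^{1/2}Z(A)D^{1/2}$, and $\Psi(0)=1$.

The matrix $D^{1/2}x_*D^{1/2}$ has trace one, and $\Phi(A)/2\ge1+\lambda_{\max}(A)-\ln(2n)$. Hence

$$\Psi(A)\ge\tfrac12\Phi(A)+1-\ln(2n). \tag{12}$$

Let $P_J$ be the coordinate projection onto a set $J\subseteq\{1,\ldots,n\}$. The Golden–Thompson inequality $\operatorname{tr}\mathrm e^{A+B}\le\operatorname{tr}(\mathrm e^A\mathrm e^B)$ [4] gives

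$$\Phi(A-P_J)\le\Phi(A)-\tfrac12\sum_{i\in J}d_iZ(A)_{ii},\qquad\Phi(A+P_J)\le\Phi(A)+2\sum_{i\in J}d_iZ(A)_{ii}. \tag{13}$$

Call $\mu\in\mathbb R^n_+$ *admissible for $A$* if $Z=Z(A-\operatorname{Diag}\mu)$ satisfies

$$Z_{ii}\le60\ \text{ for all }i,\qquad Z_{ii}\ge2\ \text{ whenever }\mu_i>0. \tag{14}$$

If the two constants were equal, these would be the optimality conditions of an entropic projection under upper bounds on the diagonal. The gap between them is the inexactness we permit.

> **Algorithm 2.** Set $A_0=0$, $x_0=Z_0=Z(0)$ and $t_0=0$. For $k=1,2,\ldots$, do the following.
>
> **Step 1.** Put $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$, $y_k=(1-t_k^{-1})x_{k-1}+t_k^{-1}Z_{k-1}$ and $g_k=\nabla G(y_k)$.
>
> **Step 2.** Find an admissible $\mu_k$ for $\bar A_k=A_{k-1}-\frac{t_k}{120}D^{-1/2}g_kD^{-1/2}$.
>
> **Step 3.** Put $A_k=\bar A_k-\operatorname{Diag}\mu_k$, $Z_k=Z(A_k)$ and $x_k=(1-t_k^{-1})x_{k-1}+t_k^{-1}Z_k$.

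As usual, $t_k^2-t_k=t_{k-1}^2$ and $(k+1)/2\le t_k\le k$ for $k\ge1$. The next lemma takes the place of the Kronecker majorization in [11].

**Lemma 3.1.** *If $Z=Z(A)$ and $Z'=Z(A')$ have diagonal entries at most $60$, then*

$$\Psi(A')\ge\Psi(A)+\langle D^{1/2}(Z-x_*)D^{1/2},A'-A\rangle+\tfrac1{240}\|Z'-Z\|_\omega^2.$$

*Proof.* For real $a$ and $b$,

$$\mathrm e^b-\mathrm e^a-\mathrm e^a(b-a)\ge(\mathrm e^{b/2}-\mathrm e^{a/2})^2.$$

Apply this to an eigenvalue $a$ of $A$ and an eigenvalue $b$ of $A'$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum over all pairs. We obtain

$$\Phi(A')-\Phi(A)-\langle\nabla\Phi(A),A'-A\rangle\ge\tfrac1n\|\mathrm e^{A'/2}-\mathrm e^{A/2}\|^2=\sum_id_i\|v_i'-v_i\|^2.$$

Here $v_i$ and $v_i'$ are the rows of $(nD)^{-1/2}\mathrm e^{A/2}$ and $(nD)^{-1/2}\mathrm e^{A'/2}$. Their Gram matrices are $Z$ and $Z'$, so their lengths are at most $\sqrt{60}$. Thus

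$$(Z'_{il}-Z_{il})^2\le120\big(\|v_i'-v_i\|^2+\|v_l'-v_l\|^2\big).$$

Multiply by $\omega_{il}$, sum, and use (11). $\square$

**Lemma 3.2.** *Put $a_k=t_k^2(G(x_k)-G(x_*))$. For all $k\ge1$,*

$$\frac{a_k}{120}+\tfrac12\Phi(A_k)+d^T\mu_k\le\ln(2n). \tag{15}$$

*Proof.* Let $\phi$ be the linearization of $G$ at $y_k$. Since $x_k-y_k=(Z_k-Z_{k-1})/t_k$, condition (11) gives

$$G(x_k)\le(1-t_k^{-1})\phi(x_{k-1})+t_k^{-1}\phi(x_*)+t_k^{-1}\langle g_k,Z_k-x_*\rangle+\frac{\|Z_k-Z_{k-1}\|_\omega^2}{2t_k^2}.$$

Using $\phi\le G$, we get

$$a_k\le a_{k-1}+t_k\langle g_k,Z_k-x_*\rangle+\tfrac12\|Z_k-Z_{k-1}\|_\omega^2.$$

The diagonal entries of $Z_0$ are at most $2$ by (3). So Lemma 3.1 applies with $A=A_k$ and $A'=A_{k-1}$ for every $k\ge1$. By (14), $\sum_id_i(\mu_k)_i((Z_k)_{ii}-1)\ge d^T\mu_k$. Hence

$$\Psi(A_{k-1})\ge\Psi(A_k)+\frac{t_k}{120}\langle g_k,Z_k-x_*\rangle+d^T\mu_k+\frac{\|Z_k-Z_{k-1}\|_\omega^2}{240}.$$

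It follows that $a_k/120+\Psi(A_k)$ decreases by at least $d^T\mu_k$ at iteration $k$. Its initial value is $1$. Now apply (12). $\square$

### 3.1 A greedy method for the inner subproblem (14)

We adjust one multiplier at a time. The input matrix is introduced by successive doubling, so that each level has a good starting point.

> **Algorithm 3.** Given $A$, let $L\ge0$ be the least integer with $\lambda_{\max}(A)\le2^L$. Set $\mu=0$. For $a=L,L-1,\ldots,0$, do the following, where $M$ always denotes the current matrix $2^{-a}A-\operatorname{Diag}\mu$.
>
> **Step 1.** Double $\mu$. Then add to it the least nonnegative integer multiple of $\mathbf 1$ that makes $M\preceq0$. Put $\Theta_0=1+13d^T\mu$, $b=\ln(n\Theta_0)$ and $N=\lceil2b^2+2b\rceil$.
>
> **Step 2.** Maintain $R=(I-M/N)^{-1}$ and $\zeta_i=(R^N)_{ii}/(nd_i)$. Make the following moves, one at a time, until neither is possible:
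>
> - if $\zeta_i>60$, increase $\mu_i$ by one;
> - if $\zeta_i<6$ and $\mu_i>0$, decrease $\mu_i$ by one.

**Lemma 3.3.** *Algorithm 3 terminates with an admissible vector. Suppose that $\Gamma\ge1$ and that some $\mu^*\ge0$ satisfies*

$$\Phi(A-\operatorname{Diag}\mu^*)+d^T\mu^*\le\Gamma.$$

*Then the algorithm uses $O\big((L+1)n^3(\Gamma+\ln n)\ln^2(n\Gamma)\big)$ operations. It needs neither $\mu^*$ nor $\Gamma$ as input.*

*Proof.* For every real $\tau\le b$,

$$\mathrm e^\tau\le(1-\tau/N)^{-N}\le2\mathrm e^\tau+1.$$

The upper bound is clear for $\tau\le0$. For $0\le\tau\le b$, it follows from $-\ln(1-r)\le r+r^2$ on $[0,1/2]$ and $b^2/N\le1/2$. Thus, as long as $M\preceq bI$, (3) gives

$$Z(M)_{ii}\le\zeta_i\le2Z(M)_{ii}+2. \tag{16}$$

Consider $\Theta=\Phi(M)+13d^T\mu\ge0$. After Step 1 we have $\Theta\le\Theta_0$, and this inequality implies $M\preceq bI$.

By (13) and (16), an increase of $\mu_i$ changes $\Theta$ by at most $d_i(13-29/2)$. A decrease changes it by at most $d_i(12-13)$. Each move therefore lowers $\Theta$ by at least $1/(2n)$.

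By induction, $M\preceq bI$ throughout the level, and the level ends after at most $2n\Theta_0$ moves. At that point (16) shows that $\mu$ is admissible for $2^{-a}A$.

Next we bound $\Theta_0$. At the end of level $a$, convexity of $\Phi$ and (14) yield

$$\Phi(M)+2d^T\mu\le\Phi\big(2^{-a}(A-\operatorname{Diag}\mu^*)\big)+60\cdot2^{-a}d^T\mu^*\le60\Gamma.$$

The second inequality uses convexity again, together with $\Phi(0)=1$. Hence $d^T\mu\le30\Gamma$ and $\lambda_{\max}(M)\le\ln(60n\Gamma)$.

The multiple of $\mathbf 1$ added at the next level is then at most $1+2\ln(60n\Gamma)$. At the first level it is at most $1$. Consequently $\Theta_0=O(\Gamma+\ln n)$ and $N=O(\ln^2(n\Gamma))$ at every level.

Finally, a move changes $R$ to $R'=R+c\,rr^T$, where $c$ and $r$ are given by the Sherman–Morrison formula. Since

$$(R')^N-R^N=c\sum_{l=0}^{N-1}\big((R')^lr\big)\big(R^{N-1-l}r\big)^T,$$

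both $R$ and the diagonal of $R^N$ can be updated in $O(Nn^2)$ operations. Initializing a level costs $O(Nn^3)$. The stated bound follows. $\square$

### 3.2 Total complexity

**Theorem 3.1.** *Under (1), Algorithms 1–3 find an $\varepsilon$-solution of $(P)$ with $O(\sqrt{\ln n/\varepsilon})$ APG iterations in all. Each iteration, and each of the $O(\log(2/\varepsilon))$ multiplier updates, uses one gradient of $f$ and $O(n^3\ell^4)$ other operations.*

*Proof.* At stage $j$, run Algorithm 2 for

$$K_j=\Big\lceil\sqrt{20160\ln(2n)/\delta_j}\Big\rceil$$

iterations. By (15), $G(x_k)-G(x_*)\le480\ln(2n)/(k+1)^2$, so $y=x_{K_j}$ satisfies (9). By Theorem 2.1, $\lceil\log_2(2/\varepsilon)\rceil$ stages suffice. The numbers $K_j$ grow geometrically, which gives the iteration count.

It remains to bound the cost of Algorithm 3. By (10),

$$42\big(G(x_k)-G(x_*)\big)\ge-\Delta(x^{j-1})/8\ge-\delta_j.$$

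Hence $-a_k\le K_j^2\delta_j/42=O(\ln n)$. Substituting this in (15) gives

$$\Phi(\bar A_k-\operatorname{Diag}\mu_k)+d^T\mu_k\le\Gamma,\qquad\Gamma=O(\ln n).$$

So Lemma 3.3 applies, with the output $\mu_k$ itself serving as $\mu^*$. The same estimate at the preceding iteration gives $\lambda_{\max}(\bar A_k)\le\ln(n\Gamma)+k$, and thus $L+1=O(\ell)$. Algorithm 3 therefore costs $O(n^3\ell^4)$. All other steps cost $O(n^3)$. $\square$

## 4 A randomized method for sparse weights

We keep $G$, $\omega$, $\Phi$ and $\Psi$ from section 3. By (11), $G$ depends only on the at most $m$ entries in the support of $\omega$, and its gradient vanishes elsewhere. We now solve (9) without forming a dense matrix.

Given an integer $T\ge1$, put $s=16+\lceil7\ln T\rceil$ and $b=\ln(2nT)$. Let $q$ be a polynomial such that

$$|q(\tau)^2-\mathrm e^\tau|\le1/T\qquad\text{for }-2T\le\tau\le b. \tag{17}$$

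> **Algorithm 4.** Set $x_0=B_0=0$. For $t=1,\ldots,T$, do the following.
>
> **Step 1.** Put $g_t=\nabla G(x_{t-1})$ and $A_t=B_{t-1}-\frac1{16}D^{-1/2}g_tD^{-1/2}$.
>
> **Step 2.** Draw $\Xi_t\in\mathbb R^{n\times s}$ with independent standard normal entries. Put $U_t=(nsD)^{-1/2}q(A_t)\Xi_t$.
>
> **Step 3.** Let $J_t$ index the rows of $U_t$ whose squared length exceeds $8$. Let $V_t$ be $U_t$ with these rows set to zero.
>
> **Step 4.** Put $B_t=A_t-P_{J_t}$ and $x_t=(1-t^{-1})x_{t-1}+t^{-1}V_tV_t^T$.

Deleting rows biases the sample. The next lemma will show that the resulting decrease of $\Phi$ pays for this bias.

**Lemma 4.1.** *Let $Y$ be the mean of the squares of $s$ independent standard normal variables. For every $\zeta\ge0$,*

$$\mathbb E\Big[\mathbf 1_{\{\zeta Y>8\}}\Big(\frac{\zeta Y}8+1-\frac\zeta2\Big)\Big]\le\frac1T.$$

*Proof.* On the indicated event, the expression in parentheses is at most $\zeta(Y-2)/4$.

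Suppose that $\zeta\ge16$. Chebyshev's inequality shows that the event has probability at least $1-8/s\ge1/2$. Since $Y\ge0$ and $\mathbb EY=1$, the expectation is at most zero.

Suppose that $\zeta<16$. Then the expectation is at most

$$4\,\mathbb E(Y-2)_+\le\frac{16}s\,\mathbb E\,\mathrm e^{s(Y-2)/4}=\frac{16}s\Big(\frac2{\mathrm e}\Big)^{s/2}\le\frac1T.\qquad\square$$

**Lemma 4.2.** *Put $\rho_t=\langle g_t,V_tV_t^T-x_*\rangle$. Then $\mathbb E\sum_{t=1}^T\rho_t\le16(2+\ln(2n))$.*

*Proof.* Let $\nu$ be the largest $t\in\{0,\ldots,T\}$ such that $A_l\preceq bI$ for all $1\le l\le t$. The event $\{\nu\ge t\}$ is determined by $\Xi_1,\ldots,\Xi_{t-1}$. Condition on these matrices, and suppose that $\nu\ge t$. Then the spectrum of $A_t$ lies in $[-2T,b]$.

The conditional mean of $U_tU_t^T$ is

$$\widetilde Z=\tfrac1nD^{-1/2}q(A_t)^2D^{-1/2}.$$

Convexity of $\Phi$ at $A_t$, followed by (13) and (17), gives

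$$\begin{aligned}\Phi(B_t)-\Phi(B_{t-1})&\le-\tfrac1n\big\langle\mathrm e^{A_t},\ \tfrac1{16}D^{-1/2}g_tD^{-1/2}+\tfrac12P_{J_t}\big\rangle\\&\le-\tfrac1{16}\langle g_t,\widetilde Z\rangle-\tfrac12\sum_{i\in J_t}d_i\widetilde Z_{ii}+\frac1T.\end{aligned}$$

In the last step we used that the second matrix in the inner product has spectral norm at most one.

Let $u_i$ be the rows of $U_t$. If $i$ or $l$ belongs to $J_t$, then the longer of $u_i,u_l$ is a deleted row, and its squared length bounds $|\langle u_i,u_l\rangle|$. By (11),

$$\langle g_t,V_tV_t^T-U_tU_t^T\rangle\le2\sum_{i\in J_t}d_i\|u_i\|^2.$$

Moreover,

$$-\langle B_t-B_{t-1},D^{1/2}x_*D^{1/2}\rangle=\tfrac1{16}\langle g_t,x_*\rangle+\sum_{i\in J_t}d_i.$$

Combining the last three displays, we get

$$\Psi(B_t)-\Psi(B_{t-1})+\frac{\rho_t}{16}\le\frac{\langle g_t,U_tU_t^T-\widetilde Z\rangle}{16}+\sum_{i\in J_t}d_i\Big(\frac{\|u_i\|^2}8+1-\frac{\widetilde Z_{ii}}2\Big)+\frac1T.$$

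Each $\|u_i\|^2$ is distributed as $\widetilde Z_{ii}Y$. By Lemma 4.1, the right-hand side has conditional mean at most $2/T$. Summing over $t\le\nu$ yields

$$\mathbb E\Big[\Psi(B_\nu)+\frac1{16}\sum_{t\le\nu}\rho_t\Big]\le3. \tag{18}$$

It remains to treat $t>\nu$. All entries of $V_tV_t^T$ have absolute value at most $8$, so $\rho_t\le9$. If $\nu<T$, then $\lambda_{\max}(B_\nu)>b-1/16$, and hence $\Phi(B_\nu)/2\ge T\mathrm e^{-1/16}\ge9T/16$. In all cases, therefore, (12) gives

$$\frac1{16}\sum_{t>\nu}\rho_t\le\tfrac12\Phi(B_\nu)\le\Psi(B_\nu)-1+\ln(2n).$$

Combine this with (18). $\square$

**Lemma 4.3.** *Algorithm 4 satisfies $\mathbb EG(x_T)-G(x_*)\le160\ln(\mathrm enT)/T$.*

*Proof.* The entries of $V_tV_t^T-x_{t-1}$ have absolute value at most $16$. By (11),

$$tG(x_t)\le tG(x_{t-1})+\langle g_t,V_tV_t^T-x_{t-1}\rangle+128/t.$$

Convexity gives $G(x_{t-1})+\langle g_t,x_*-x_{t-1}\rangle\le G(x_*)$. Thus

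$$t\big(G(x_t)-G(x_*)\big)\le(t-1)\big(G(x_{t-1})-G(x_*)\big)+\rho_t+128/t.$$

Sum over $t$ and apply Lemma 4.2. $\square$

**Theorem 4.1.** *Under (1), a randomized algorithm computes $V\in\mathbb R^{n\times r}$ with unit rows and $r=\lceil180/\varepsilon\rceil$, such that*

$$\mathbb Ef(VV^T)-f_*\le\varepsilon|w|.$$

*It uses $O(\ell/\varepsilon)$ gradients of $f$ and $O(m\ell^3/\varepsilon^{3/2})$ other operations.*

*Proof.* Run $\lceil\log_2(8/\varepsilon)\rceil$ stages of Algorithm 1. At stage $j$, use Algorithm 4 with the least $T$ such that $6720\ln(\mathrm enT)/T\le\delta_j$. Then $T=O(\ell/\delta_j)$. By Lemma 4.3, (9) holds in conditional expectation. By Theorem 2.1, the last iterate $x\in\Omega$ satisfies $\mathbb E\Delta(x)\le\varepsilon/8$.

To choose $q$, we use [19, Theorem 4.1]: for $a>0$ and $0<\gamma<1$, the function $\mathrm e^{-\tau}$ can be approximated on $[0,a]$ to within $\gamma$ by a polynomial of degree

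$$O\Big(\sqrt{\max\{a,\ln(1/\gamma)\}\ln(1/\gamma)}\Big).$$

Condition (17) holds if $|q(\tau)-\mathrm e^{\tau/2}|\le\mathrm e^{b/2}/(6nT^2)$ on $[-2T,b]$. After an affine change of variable, degree $N=O(\sqrt{T\ln(nT)})$ therefore suffices. Chebyshev interpolation increases the best approximation error by a factor of only $O(\log N)$. So we may take $q$ to be an interpolant of the same order of degree, computed in $O(N^2)$ operations.

The matrix $A_t$ has at most $m$ nonzero entries. The Chebyshev recurrence computes $U_t$ in $O(msN)$ operations. We store $x_t$ by its entries on the support of $\omega$ and by its factor $t^{-1/2}[V_1,\ldots,V_t]$. Stage $j$, including rescaling and the multiplier update, thus costs

$$O(msNT)=O(m\ell^3\delta_j^{-3/2})$$

operations and $T+1$ gradients. Summing over $j$ gives the stated totals.

Finally, we reduce the rank with the sketch of [6]. Let $x=WW^T$ be the computed factorization, with rows $W_i$. Add each column of $W$, with an independent random sign, to one of $r$ initially zero columns, chosen independently and uniformly. This takes time proportional to the size of $W$ plus $nr$.

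The Gram matrix $y$ of the resulting rows has conditional mean $x$. Expanding the square gives

$$\mathbb E\big[(y_{il}-x_{il})^2\mid W\big]\le\frac2r\|W_i\|^2\|W_l\|^2=\frac2r.$$

By (1) and $h(\tau)\le\tau^2/2$, we get $\mathbb E\Delta(y)\le\varepsilon/8+1/(2r)$ and $\mathbb E\pi(y)\le1/r$. Normalize the rows and apply Lemma 2.2:

$$\mathbb E\Delta(\widehat y)\le\varepsilon/4+45/r\le\varepsilon/2=\varepsilon|w|.\qquad\square$$

**Remark 4.1.** The error is nonnegative, so a run with target $\varepsilon/2$ yields an $\varepsilon$-solution with probability at least $1/2$. If $f$ can be evaluated, the best of $\lceil\log_2(1/\alpha)\rceil$ independent runs fails with probability at most $\alpha$.

## 5 Applications

### 5.1 Example 1: the $H$-weighted nearest correlation matrix problem

Let $\phi_{ij}(\tau)=\frac12(\tau-u_{ij})^2$ on $[-1,1]$, continued by its tangent lines outside this interval. The function $f(x)=\sum_{ij}H_{ij}^2\phi_{ij}(x_{ij})$ agrees with the objective of (2) on $\Omega$. It satisfies (1) with

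$$w_{ij}=H_{ij}^2(1+|u_{ij}|),$$

and its gradient costs $O(m)$ operations. Theorems 3.1 and 4.1 give the following result.

**Corollary 5.1.** *Suppose that $|u_{ij}|\le1$ for all $i,j$. For every $H\in\mathcal S^n$, a correlation matrix whose objective value in (2) is within $\varepsilon\|H\|^2$ of the optimum can be computed deterministically in $O(n^3\ell^{9/2}/\sqrt\varepsilon)$ operations. The same accuracy is attained in expectation, by a factored matrix of rank $O(1/\varepsilon)$, in $O(m\ell^3/\varepsilon^{3/2})$ operations.*

To compare with [11], let $H$ be the adjacency matrix of the $n$-cycle, let $u=\mathbf 1\mathbf 1^T$, and start from $I$. The metric proposed in [11, section 3.2] is then the identity. The constant in the error bound of [11] is $n(n-1)/2$, whereas $\|H\|^2=2n$. That bound asks for order $\sqrt{n/\varepsilon}$ outer iterations, while Theorem 3.1 asks for $O(\sqrt{\ln n/\varepsilon})$.

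The order of the rank in Corollary 5.1 is optimal when $\varepsilon\ge1/n$. Take $H=\mathbf 1\mathbf 1^T$ and $u=I$. A correlation matrix of rank $r$ satisfies $\|x-I\|^2\ge n^2/r-n$, so error $\varepsilon\|H\|^2$ requires $r\ge1/(2\varepsilon+1/n)$.

### 5.2 Example 2: linear objectives and MaxCut

For $f(x)=\langle c,x\rangle$, assumption (1) holds with $w_{ij}=|c_{ij}|$. Consider in particular a graph with nonnegative edge weights $a_{ij}$, and take $c=a/4$. Its MaxCut relaxation maximizes $\frac14\sum_{ij}a_{ij}(1-x_{ij})$ over $\Omega$. The optimal value is at least $|w|$, as $x=I$ shows, so the additive guarantee is also a relative one.

**Corollary 5.2.** *A linear function $\langle c,x\rangle$ can be minimized over $\Omega$, in factored form and with expected error at most $\varepsilon\sum_{ij}|c_{ij}|$, in $O(m\ell^3/\varepsilon^{3/2})$ operations. Within this bound one obtains, for any graph with nonnegative edge weights, unit vectors of dimension $O(1/\varepsilon)$ whose expected value is at least $1-\varepsilon$ times the optimum of the MaxCut relaxation.*

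## References

[1] J. Altschuler, J. Weed, and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Advances in Neural Information Processing Systems, 2017.

[2] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, Journal of the ACM, 63 (2016), Article 12.

[3] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM Journal on Optimization, 16 (2006), 697–725.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] R. Borsdorf and N.J. Higham, *A preconditioned Newton algorithm for the nearest correlation matrix*, IMA Journal of Numerical Analysis, 30 (2010), 94–107.

[6] M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Proceedings of ICALP, 2002.

[7] M.X. Goemans and D.P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, Journal of the ACM, 42 (1995), 1115–1145.

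[8] E. Hazan, *Sparse approximate solutions to semidefinite programs*, Proceedings of LATIN, 2008.

[9] N.J. Higham, *Computing the nearest correlation matrix—a problem from finance*, IMA Journal of Numerical Analysis, 22 (2002), 329–343.

[10] A. Jambulapati and K. Tian, *Revisiting area convexity: faster box-simplex games and spectrahedral generalizations*, Advances in Neural Information Processing Systems, 2023.

[11] K. Jiang, D.F. Sun, and K.C. Toh, *An inexact accelerated proximal gradient method for large scale linearly constrained convex SDP*, SIAM Journal on Optimization, 22 (2012), 1042–1064.

[12] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, *Low-rank optimization on the cone of positive semidefinite matrices*, SIAM Journal on Optimization, 20 (2010), 2327–2351.

[13] Y.T. Lee and S. Padmanabhan, *An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints*, Proceedings of COLT, 2020.

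[14] H. Li and X. Wang, *A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth*, arXiv:2604.04551, 2026.

[15] S. Mei, T. Misiakiewicz, A. Montanari, and R.I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, Proceedings of COLT, 2017.

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Mathematical Programming, 185 (2021), 1–35.

[17] H. Qi and D.F. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM Journal on Matrix Analysis and Applications, 28 (2006), 360–385.

[18] H. Qi and D.F. Sun, *An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem*, IMA Journal of Numerical Analysis, 31 (2011), 491–511.

[19] S. Sachdeva and N.K. Vishnoi, *Faster algorithms via approximation theory*, Foundations and Trends in Theoretical Computer Science, 9 (2014), 125–210.

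[20] T. Tang and K.C. Toh, *A preconditioned augmented Lagrangian method for solving semidefinite programming problems*, arXiv:2605.17089, 2026.

[21] K.C. Toh, *An inexact primal-dual path following algorithm for convex quadratic SDP*, Mathematical Programming, 112 (2008), 221–254.

[22] A. Yurtsever, J.A. Tropp, O. Fercoq, M. Udell, and V. Cevher, *Scalable semidefinite programming*, SIAM Journal on Mathematics of Data Science, 3 (2021), 171–200.
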